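# Linear-Time Approximation of Range-Optimal Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical summary for range aggregates is a histogram that keeps one average per bucket. Gilbert, Kotidis, Muthukrishnan and Strauss showed that the boundaries minimizing its squared error over all ranges can be found in pseudopolynomial time. We give two sets of results for this problem. Estimates are left unrounded, and arithmetic has unit cost.

First, for an array of length $n$, we deterministically construct a histogram with at most $B$ buckets whose error is within a factor $1+\epsilon$ of the best $B$-bucket histogram, in time $O(n+B(\epsilon^{-1}\log n)^{O(1)})$. The time does not depend on the magnitude of the data, and it is $O(n)$ unless $B$ is within a factor $(\epsilon^{-1}\log n)^{O(1)}$ of $n$. The constant in the exponent is large.

Second, we treat workloads whose query weights lie within a constant factor of one another. We give a polynomial time approximation scheme for all of them. The linear time bound persists when the weights are given by a bounded factorization of constant rank.

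## 1 Introduction

Query optimizers and approximate query engines estimate the number of records in a range from a small summary of the attribute value distribution $A[1],\ldots,A[n]$. We consider the histogram that cuts $A$ into at most $B$ buckets and replaces every entry by its bucket average. Following Gilbert et al. [2], we call it *range-optimal*, or OPT-A, if it has the least sum-squared error over all range queries. We write $OPT$ for that error.

The main theorem of [2] constructs this histogram in time $O(n^2B\Lambda^*)$, where $\Lambda^*=O(\min\{OPT,\ n\sum_iA[i]\})$. The same paper gives a $(1+\epsilon)$-approximation in time $O(n^8B/\epsilon^2+n^5B\sqrt{\Lambda^*}/\epsilon)$, or $O(n^4B/\epsilon+n^4B\sqrt{\Lambda^*/\epsilon})$ with randomization. All of these bounds grow with the magnitude of the data.

Later work obtained faster algorithms for related problems. Muthukrishnan and Strauss [8] allow arbitrary bucket heights in place of averages. They achieve error within $1+\epsilon$ of optimal in time $O(B^3n^4/\epsilon^2)$, and in time $n+(B\epsilon^{-1}\log n)^{O(1)}$ if the number of buckets may be doubled. Hierarchical ranges are treated in [6, 4]. For equality queries, Guha, Koudas and Shim [3] give a $(1+\epsilon)$-approximation in time $O(n+B^3(\epsilon^{-1}\log n)^{O(1)})$; see also [11].

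We keep the averages, the bucket budget and all the ranges. Let $0<\epsilon\le1$ and $X=\epsilon^{-1}\log_2(n+1)$. Our contributions are the following.

1. **[Approximation in Linear Time]**

   Our main result, Theorem 9, is a deterministic $(1+\epsilon)$-approximation to OPT-A with no extra buckets, in time $O(n+BX^{O(1)})$. To our knowledge, no subquadratic approximation scheme for OPT-A was known. Linear time is necessary already for $B=3$, since any approximation must locate the nonzero entry of an array that has only one.

2. **[Exact Construction]**

   As an elementary warm-up, we construct the optimal histogram of an integer array in time $O(n^2\sqrt{nB\cdot OPT})$ when $OPT>0$ (Theorem 2). This compares with $O(n^2B\cdot OPT)$ in [2].

3. **[Workloads]**

   Weighted queries are raised in [2] but not treated there. We give an approximation scheme whenever the weights lie in $[1,\kappa]$ for a constant $\kappa$. It runs in time $O(n+BX^{O(1)})$ if they are given by a bounded factorization of constant rank (Theorem 10).

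Two conventions apply throughout. In [2], estimates are rounded to a nearby integer in an arbitrary way. We measure error before such rounding, which changes the root-mean-square error by less than 1. We count arithmetic operations, comparisons and floors at unit cost.

**Map.** Section 2 presents the exact algorithm, then a near-linear approximation, and then its improvement to linear time. Section 3 treats workloads. Section 4 has concluding remarks.

## 2 Range-optimal histograms

We begin with an overview. The interaction between buckets is carried by a single number, which we call the shift. For a fixed shift the error is a sum over buckets, and dynamic programming applies. Two obstacles to a fast algorithm remain. A grid search for the shift tries about $\sqrt n$ values. Also, the error of a bucket is not monotone: removing the first entry of the bucket $\langle2,0,1,\ldots,1\rangle$ greatly increases it. This rules out the sparsification used in [3].

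We describe each bucket by a line from a small net, of which only $O(X^2)$ members are in use at any position. The cost of a line does not involve the shift. The shift only determines where one may pass from one line to another, so all shifts can be handled in one sweep. Finally, we show that almost all positions can be ruled out as bucket boundaries beforehand.

Several ingredients are borrowed. The use of prefix sums for range error appears in [2, 8]. Evaluating buckets from prefix moments is from [5]. Starting from a crude estimate to remove the dependence on magnitudes is as in [11]. Geometrically rounded trade-off tables are from [9], and approximate bicriteria optimization over a narrow decomposition is from [7]. Summarizing nearly linear pieces of a signal is the idea behind the coresets of [10].

Our notation is as follows. Let $N=n+1$ and $P(i)=A[1]+\cdots+A[i]$ for $0\le i\le n$. Intervals consist of integers. The interval $I=[l,r]$ has *length* $r-l$ and has $|I|=r-l+1$ points. We write $\|f\|_I^2=\sum_{i\in I}f(i)^2$, and omit $I$ when it is $[0,n]$.

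A *bucketing* $T$ is a set of *knots* $0=t_0<\cdots<t_b=n$. Consecutive knots $l<r$ form a bucket $I=[l,r]$, which holds $A[l+1],\ldots,A[r]$. Let $\psi_I$ be the line that agrees with $P$ at $l$ and $r$. Let $g_T$ equal $\psi_I$ on each bucket $I$, and put $e_T=P-g_T$.

The error on the query $[i+1,j]$ is $e_T(j)-e_T(i)$. Hence

$$SSE(T)=\sum_{i<j}\big(e_T(j)-e_T(i)\big)^2=N\,V(T),\qquad V(T)=\min_c\|e_T-c\|^2. \tag{1}$$

The minimizing $c$ is the mean of $e_T$, and we call it the *shift* of $T$. Let $V^*=OPT/N$.

For an interval $J$ of length $\mu\ge1$, let $h_J$ be the least-squares line for $P$ on $J$. If $u$ is any line, with slope $u'$ and value $\bar u$ at the midpoint of $J$, then

$$\|u\|_J^2\ge\mu\bar u^2+\mu^3u'^2/12,\qquad\|h_J-u\|_J\le\|P-u\|_J. \tag{2}$$

The first inequality follows by direct summation. The second holds because $h_J$ is an orthogonal projection of $P$. After tabulating the prefix sums of $P(i)$, $iP(i)$ and $P(i)^2$, we can compute $h_J$ and $\|P-u\|_J^2$ in $O(1)$ time.

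### 2.1 A Warm-up Exact Algorithm

We first estimate $V^*$ crudely.

**Lemma 1** *In time $O(n)$ we can find either a histogram with at most $B$ buckets and zero error, or a number $m>0$ with $m^2/6\le V^*\le N^5m^2$. If $A$ is integral, so is $m$.*

**Proof.** Assume $B<n$, since otherwise singleton buckets have zero error. Let $m$ be the $B$'th largest of the jumps $|A[i+1]-A[i]|$, found by linear-time selection. Place knots at the $B-1$ largest jumps. Entries of one bucket then differ by at most $Nm$, so $|e_T|\le N^2m$ and $V(T)\le N^5m^2$. In particular the error is zero if $m=0$.

Conversely, every bucketing with at most $B$ buckets omits some $i$ whose jump is at least $m$. For any $c$, the function $y=e_T-c$ satisfies $|y(i+1)-2y(i)+y(i-1)|\ge m$. By Cauchy–Schwarz, $\|y\|^2\ge m^2/6$. ∎

Now let $A$ be integral, and put $\Lambda=\sum_ie_T(i)$. Up to sign, this is the quantity tracked in [2]. The number $2\Lambda$ is an integer, because

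$$2\sum_{l<i\le r}\psi_I(i)=(r-l-1)P(l)+(r-l+1)P(r).$$

The shift is $c=\Lambda/N$. Since $e_T$ vanishes at the knots, a bucketing with $b$ buckets has $bc^2\le V(T)$, that is,

$$b\Lambda^2\le N\cdot SSE(T). \tag{3}$$

**Theorem 2** *For an integer array with $OPT>0$, an optimal histogram can be computed in time $O(n^2\sqrt{nB\cdot OPT})$.*

**Proof.** For fixed $c$, the quantity $\|e_T-c\|^2$ is $c^2$ plus a sum of bucket costs, each computable in $O(1)$ time. The dynamic program of [5] minimizes it over at most $b$ buckets in time $O(n^2b)$.

Given a guess $W\ge1$, run this program for every integer $j$ with $j^2\le4NW$. Use $c=j/(2N)$ and at most $\min\{B,4NW/j^2\}$ buckets, or $B$ buckets when $j=0$. The bucket limits sum to $O(\sqrt{NBW})$. Every value found is at least $V^*$. By (3), the least is $V^*$ whenever $W\ge OPT$.

Try $W=1,2,4,\ldots$, and stop when the least value is at most $W/N$. At that point $W\ge OPT$, so the solution is optimal. Lemma 1 gives $OPT\ge N/6$, so the last guess is $O(OPT)$. The running times form a geometric series. ∎

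### 2.2 A Near-Linear Time Approximation

From here on $A$ may be any real array. By Lemma 1 we may assume $m>0$. We rescale $A$ so that $m=3N$, which gives

$$N\le V^*\le9N^7.$$

Put $U=18\kappa N^7$, where $\kappa=1$ until Section 3. A bucketing is *relevant* if it has at most $B$ buckets and $V(T)\le U$. Let $\delta=\Theta(\epsilon)$ be sufficiently small, with $1/\delta$ a power of 4.

#### 2.2.1 Guides

The *scales* are $1,2,4,\ldots$, up to the first whose square is at least $U$. A *dyadic interval* is $M=[a,a+\mu]\subseteq[0,n]$, where $\mu$ is a power of two that divides $a$. Put $M^+=[a-3\mu,a+4\mu]$.

Consider a bucket $I$ of a relevant $T$ with shift $c$, and let $w_I=\|P-\psi_I-c\|_I^2$. Let $M_I$ be a longest dyadic interval in $I$, and let $\mu_I$ be its length. Then $|I|\le4\mu_I$ and $I\subseteq M_I^+$. Let $\rho_I$ be the least scale with $w_I\le\mu_I\rho_I^2$.

We have $\rho_I^2\le1+4w_I/\mu_I$. Each point lies in at most two buckets, and $V(T)\ge N$. Therefore

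$$\sum_I|I|\rho_I^2\le2N+16\sum_Iw_I\le34\,V(T). \tag{4}$$

By (2), the line $u=\psi_I+c-h_{M_I}$ has $\|u\|^2_{M_I}\le\mu_I\rho_I^2$. Taking $\bar u$ at the midpoint of $M_I$, we get

$$|\bar u|\le\rho_I,\qquad|u'|\le4\rho_I/\mu_I. \tag{5}$$

This suggests the following net.

**Definition 3** *A* guide *consists of a dyadic interval $M=[a,a+\mu]$, a scale $\rho$, and a line*

$$\phi(x)=h_M(x)+\delta\rho\Big(j+j'\,\frac{x-a-\mu/2}{\mu}\Big)$$

*with integers $|j|\le1/\delta$ and $|j'|\le4/\delta$. It* covers *$x$ if $x\in M^+$. It is* $c$-anchored *at $x$ if it covers $x$ and $|P(x)+c-\phi(x)|\le3\delta\rho$.*

*A* $c$-path *is a bucketing together with a guide for each bucket that is $c$-anchored at both ends of that bucket.*

For each length $\mu$, a point lies in at most eight of the intervals $M^+$. So it is covered by $O(\delta^{-2}\log^2N)=O(X^2)$ guides.

Given a path, assign the point $i$ to the bucket $[l,r]$ with $l<i\le r$, and assign $0$ to the first bucket. Let $\phi_i$ and $\rho_i$ be the line and scale of that bucket's guide. Define

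$$y(i)=P(i)-\phi_i(i),\qquad\mathrm{cost}=\sum_{i=0}^n\big(y(i)^2+9\delta\rho_i^2\big).$$

Note that the cost does not involve $c$.

**Lemma 4 (Guide Lemma)**

1. *Every $c$-path with bucketing $T$ satisfies $\|e_T-c-y\|^2\le\delta\cdot\mathrm{cost}$ and $V(T)\le(1+\delta)\,\mathrm{cost}$.*
2. *Every relevant $T$ with shift $c$ is the bucketing of a $c$-path of cost at most $(1+O(\delta))V(T)$.*

**Proof.** On a bucket $I$ of a $c$-path, the line $\phi-\psi_I-c$ is at most $3\delta\rho$ in absolute value at both ends, and hence throughout. Thus

$$|e_T(i)-c-y(i)|\le3\delta\rho_i. \tag{6}$$

Squaring and summing gives the first claim of part 1. The second follows from (6) and the inequality $(a+z)^2\le(1+\delta)a^2+(1+1/\delta)z^2$.

For part 2, give the bucket $I$ the interval $M_I$ and the scale $\rho_I$. By (5), rounding the two coefficients of $u$ yields a guide. On $M_I^+$ its line differs from $\psi_I+c$ by at most $\delta\rho_I(\frac12+\frac74)\le3\delta\rho_I$. So it is $c$-anchored at both ends of $I$. The same inequality, with (6) and (4), bounds the cost by $(1+\delta)V(T)+27\delta\cdot34\,V(T)$. ∎

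#### 2.2.2 Optimizing over All Shifts

We allow the knots to be restricted to a candidate set $K=\{0=x_0<\cdots<x_k=n\}$. The $j$'th *step* consists of the points in $(x_{j-1},x_j]$, with $0$ added to the first step.

A $c$-path with knots in $K$ gives each step a guide that covers both its ends. At an inner candidate $x_j$, the path either keeps its guide and places no knot, or places a knot. A knot requires the guides on both sides to be $c$-anchored at $x_j$. The first guide must be $c$-anchored at $0$, and the last at $n$. Conversely, any such choices form a $c$-path.

**Lemma 5** *Suppose $K$ contains a relevant bucketing. In time $O(|K|X^{16})$ we can find a bucketing with at most $B$ buckets whose value $V$ is at most $(1+O(\delta))V(T)$ for every relevant $T\subseteq K$.*

**Proof.** First fix $c$. Build a balanced binary tree over the steps, with $H=O(\log N)$ levels, and put $\eta=\delta/H$. We round costs up to the grid of numbers $\delta2^a(1+j\eta)$, for integers $a\ge0$ and $0\le j<1/\eta$. Every step costs at least $\delta$, so one rounding loses a factor of at most $1+\eta$.

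Define the *key* of a partial path at a node as follows. At a leaf it is the rounded cost of the step. At an inner node it is the rounded sum of the keys of the two halves. The key lies between the cost and $(1+2\delta)$ times the cost. We drop keys above $2U$, which leaves $O(\eta^{-1}\log(N/\delta))=O(X^2)$ possible values.

Each node has a table indexed by first guide, last guide and key. An entry holds the least number of knots that a partial path with these attributes places between the steps of the node. Whether two halves can be joined depends only on the guides at the junction, and the resulting key depends only on their keys. So a table is computed from those of its children by trying all pairs of entries. There are $O(X^{12})$ pairs. With a binary search for each rounding, this takes time $O(X^{13})$.

At the root, consider the entries with at most $B-1$ inner knots whose end guides are anchored at $0$ and $n$. Take the one of least key.

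Now let $c$ vary. For each candidate $x$ and each guide covering $x$, the shifts for which the guide is anchored at $x$ form a closed interval. Keep one flag for each of these $O(|K|X^2)$ intervals. The computation above depends on $c$ only through the flags.

Start with all flags off. Process the interval endpoints in increasing order, with left endpoints first in case of ties. Turn a flag on at its left endpoint and off at its right endpoint. A flag at an inner candidate $x_j$ affects only the node that joins steps $j$ and $j+1$, and its ancestors. A flag at $0$ or $n$ affects only the choice at the root. After each change, recompute the affected tables and repeat the choice at the root. The total time is $O(|K|X^2\cdot H\cdot X^{13})=O(|K|X^{16})$. A second sweep, stopped at the best moment, recovers the path.

At every moment, all flags that are on belong to intervals containing the current endpoint. So every path we consider is a $c$-path for some $c$. By part 1 of Lemma 4, the value $V$ of the output is at most $1+\delta$ times its key.

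Conversely, let $T\subseteq K$ be relevant, with shift $c$. At some moment the flags that are on are exactly those whose intervals contain $c$. The path from part 2 of Lemma 4 is then available. Its key is at most $(1+O(\delta))V(T)\le2U$, so none of its parts is dropped. ∎

Taking $K=[0,n]$ gives the following.

**Theorem 6** *A histogram with at most $B$ buckets and error at most $(1+\epsilon)OPT$ can be computed in time $O(nX^{16})$.*

### 2.3 Improvement to Linear Time

We now shrink the candidate set. Moving a knot tilts the lines of both adjacent buckets, which may be very long. So a replacement must be near the knot, and must also lie almost on both lines. We show that most positions admit such a replacement without knowledge of the lines.

**Lemma 7 (Candidate Lemma)** *Let $L\ge\max\{100/\delta^2,\log_2^2N\}$ be a power of two, and suppose $B\le n/L^{30}$. In time $O(n)$ we can compute a set $K$ of $O(n\log^2N/L)$ points with the following property. For every relevant $T$ there is a bucketing $T^*\subseteq K$, with no more buckets than $T$, such that*

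$$\|g_{T^*}-g_T\|^2=O(\delta^2V(T)).$$

We describe the construction first, and then prove the property.

#### 2.3.1 Choosing the Candidates

Put $\omega=L^6$ and $D=L^7$. A *window* is a dyadic interval $Z=[jD,(j+1)D]$. Its *cells* are the consecutive blocks of $\omega$ points that partition $[jD,(j+1)D)$. Let $Z^+$ be $Z$ extended by $4LD$ on each side. There are three stages.

1. Discard the windows with $Z^+\not\subseteq[0,n]$. For the others compute $E_Z=\|P-h_{Z^+}\|^2_{Z^+}$. Discard the $2q$ windows with the largest $E_Z$, where $q=\lceil n/(LD)\rceil$. Let $\theta$ be the largest remaining value. Let $\tau\ge1$ be the least power of two with $\tau^2\ge\theta$.

2. For every dyadic $M=[a,a+\mu]$ with $\mu\ge LD$ and every scale $\rho$, do the following. Call a window $Z$ that meets $M^+$ *deviant* if $\omega|h_Z'-h_M'|>\delta\rho$, whether or not it has been discarded already. Going outward from $a$ in each direction, discard the first $\mu/(LD)$ deviant windows, or all of them if there are fewer.

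3. The cells of the surviving windows are *good*. Put every point outside the good cells into $K$. In a good cell of $Z$, classify the points $x$ by $\lfloor(P(x)-h_Z(x))/\xi\rfloor$, where $\xi=\tau/L^5$. Put the first and last point of each class into $K$.

If $Z$ survives, then $\|P-h_Z\|_Z^2\le E_Z\le\tau^2$. Hence

$$|P-h_Z|\le\tau\ \text{ on }Z,\qquad|P-h_{Z^+}|\le\tau\ \text{ on }Z^+. \tag{7}$$

A good cell therefore has at most $2L^5+1$ classes. It is processed in time $O(\omega)$ using an array, and it contributes $O(\omega/L)$ candidates.

Stage 1 takes linear time by selection. The windows it discards, together with any points after the last window, contain $O(n/L)$ points. For each of the $O(\log^2N)$ pairs $(\mu,\rho)$, stage 2 takes time $O(n/D)$ and discards at most $2n/(LD)$ windows. This proves the time and size bounds of Lemma 7. Note that $0$ and $n$ are not in good cells.

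#### 2.3.2 Moving the Knots

Fix a relevant $T$ with shift $c$, and write $V=V(T)$. We first bound $\tau$.

Each point lies in at most $9L$ of the intervals $Z^+$. So at most $9LB\le q$ of them contain an inner knot of $T$. Among the $2q$ windows discarded for large $E_Z$, at least $q$ therefore have $g_T+c$ linear on $Z^+$. Each of these has $\theta\le E_Z\le\|e_T-c\|^2_{Z^+}$. Summing gives $q\theta\le9LV$. Since $V\ge N$, we obtain

$$\tau^2\le36L^9V/n. \tag{8}$$

Call a bucket $I$ *long* if $\mu_I\ge LD$, and *short* otherwise. Put $\alpha_I=2\delta\rho_I$ for long buckets and $\alpha_I=3\omega\tau$ for short ones.

**Lemma 8** *If a bucket $I$ of $T$ has an endpoint in a good cell of the window $Z$, then $\omega|\psi_I'-h_Z'|\le\alpha_I$.*

**Proof.** Suppose $I$ is short. Then $I\subseteq Z^+$. Applying (7) at the two ends of $I$ gives $|\psi_I'-h_{Z^+}'|\le2\tau$. By (2), we have $\|h_Z-h_{Z^+}\|_Z\le\tau$, and so $|h_Z'-h_{Z^+}'|\le\tau\sqrt{12/D^3}\le\tau$. Adding the two bounds proves the claim.

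Suppose $I$ is long, and write $M=M_I=[a,a+\mu]$ and $\rho=\rho_I$. By (5) and $\mu\ge L^2\omega$,

$$\omega|\psi_I'-h_M'|\le\delta\rho/2.$$

So a window $Y\subseteq I$ that is deviant for $(M,\rho)$ has $\omega|\psi_I'-h_Y'|>\delta\rho/2$. By (2),

$$\|P-\psi_I-c\|_Y^2>\frac{D^3\delta^2\rho^2}{48\,\omega^2}>2LD\rho^2.$$

Over all windows in $I$, the left sides sum to at most $2w_I\le2\mu\rho^2$. Hence $I$ contains fewer than $\mu/(LD)$ deviant windows.

The window $Z$ meets $M^+$, and every window between $a$ and $Z$ lies in $I$. If $Z$ were deviant, stage 2 would have discarded it. Thus $\omega|h_Z'-h_M'|\le\delta\rho$, and $\omega|\psi_I'-h_Z'|\le\frac32\delta\rho$. ∎

**Proof of Lemma 7.** Call a good cell *hit* if it contains a knot of $T$. Knots outside the hit cells stay where they are. In a hit cell, move the first knot to the first point of its class. If the cell has other knots, move the last one to the last point of its class and delete those in between. This preserves the order of the remaining knots. The result is a bucketing $T^*\subseteq K$ with no more buckets than $T$.

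Let $I=[l,r]$ be a bucket of $T$ that is not contained in a single good cell. Its endpoints become consecutive knots $l^*<r^*$ of $T^*$. Suppose $l$ moves within a cell of $Z$, and write

$$P-\psi_I=(P-h_Z)+(h_Z-\psi_I).$$

The left side vanishes at $l$. Between $l$ and $l^*$, the first term on the right changes by at most $\xi$. By Lemma 8, the second changes by at most $\alpha_I$. The same holds at $r$. Since $g_{T^*}$ interpolates $P$ at $l^*$ and $r^*$, we get

$$|g_{T^*}-\psi_I|\le\xi+\alpha_I\quad\text{on }[l^*,r^*]. \tag{9}$$

A point outside the hit cells lies in both $[l,r]$ and $[l^*,r^*]$ for some such bucket $I$. At that point, (9) gives $|g_{T^*}-g_T|\le\xi+\alpha_I$.

Now consider a hit cell of $Z$. Let $I$ be the bucket ending at its first knot, and $J$ the bucket starting at its last knot. Put $\alpha=\max\{\alpha_I,\alpha_J\}$. By (7) and Lemma 8, both $\psi_I$ and $\psi_J$ are within $\tau+\alpha$ of $h_Z$ throughout the cell. By (7), a chord of $P$ between two points of the cell is within $\tau$ of $h_Z$ between those points.

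It follows that $|g_T-h_Z|\le\tau+\alpha$ on the cell. Using (9) as well, $|g_{T^*}-h_Z|\le\tau+2\alpha+\xi$. So $|g_{T^*}-g_T|\le2\tau+3\alpha+\xi$ on the cell.

There are at most $B$ hit cells, and a bucket plays the role of $I$ or $J$ for at most two of them. Therefore

$$\|g_{T^*}-g_T\|^2=O\Big(N\xi^2+B\omega\tau^2+\sum_I\max\{|I|,\omega\}\,\alpha_I^2\Big).$$

We bound the terms using (8) and $B\le n/L^{30}$. First, $N\xi^2\le72V/L$ and $B\omega\tau^2\le36V/L^{15}$. By (4), the long buckets contribute at most $136\,\delta^2V$ to the sum. The short buckets contribute at most

$$B\cdot4L^8\cdot9L^{12}\cdot36L^9V/n\le1296\,V/L.$$

Since $L\ge100/\delta^2$, every term is $O(\delta^2V)$. ∎

We can now prove the main result.

**Theorem 9** *For every array of length $n$, every $B$ and every $0<\epsilon\le1$, a histogram of bucket averages with at most $B$ buckets and error at most $(1+\epsilon)OPT$ can be computed deterministically in time*

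$$O\big(n+B(\epsilon^{-1}\log n)^{O(1)}\big).$$

**Proof.** Let $L$ be the least power of two that is at least $\max\{100/\delta^2,X^{18}\}$. If $B>n/L^{30}$, use Theorem 6. Its time is then $O(BL^{30}X^{16})=O(BX^{556})$.

Otherwise, Lemma 7 gives a set $K$ of size $O(n/X^{16})$. Let $T$ be optimal, with shift $c$. Then

$$\sqrt{V(T^*)}\le\|e_T-c\|+\|g_{T^*}-g_T\|\le(1+O(\delta))\sqrt{V^*}.$$

In particular, $T^*$ is relevant. Lemma 5 now returns a bucketing of value $(1+O(\delta))V^*$ in time $O(n)$. By (1), this is the required guarantee. ∎

## 3 Non-uniform Workloads

Let the query $[i+1,j]$ have weight $p(i,j)\in[1,\kappa]$, where $\kappa$ is a constant. We regard $p$ as a symmetric $N\times N$ matrix, with diagonal entries also in $[1,\kappa]$. The error of $T$ is now $F(e_T)$, where

$$F(y)=\sum_{i<j}p(i,j)\big(y(i)-y(j)\big)^2=\sum_id_i\,y(i)^2-y^Tpy,\qquad d_i=\sum_jp(i,j).$$

The guides and candidates of Section 2 can be used unchanged, because they approximate the error vector itself. Only the keys need more information. For general weights we replace $p$ by a matrix of low rank, as is done for dense problems in [1].

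**Theorem 10** *Let $\kappa$ be constant and let all weights lie in $[1,\kappa]$. A histogram of bucket averages with at most $B$ buckets, whose weighted error is within a factor $1+\epsilon$ of the least possible, can be computed in the following time.*

1. *In time $O(n+BX^{O(1)})$, if we are given a factorization $p=\sum_{k=1}^Ru_kv_k^T$ with $R$ constant and all entries of the factors in $[-\kappa,\kappa]$. The exponent depends on $R$.*
2. *In time $2^{O(\epsilon^{-2}\log(2/\epsilon))}n^{O(1)}$, if $p$ is arbitrary and is given as a table.*

Part 1 covers, for example, weights that are a fixed symmetric polynomial in $i/n$ and $j/n$, positive on the unit square.

**Proof.** Take $\delta=\Theta(\epsilon^2)$ sufficiently small. Hidden constants may depend on $\kappa$.

By (1), we have $NV(T)\le F(e_T)\le\kappa NV(T)$. So a weighted optimum has $V(T)\le\kappa V^*\le U/2$. The function $\sqrt F$ is a seminorm that vanishes on constants and satisfies $\sqrt{F(y)}\le\sqrt{\kappa N}\,\|y\|$. Whether $K$ is $[0,n]$ or comes from Lemma 7, it therefore contains a relevant $T^*$ whose weighted error is within $1+O(\delta)$ of optimal.

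In part 2, the Frobenius norm of $p$ is at most $\kappa N$. So at most $\kappa^2/\delta$ eigenvalues exceed $\sqrt\delta N$ in magnitude. Compute a spectral decomposition to sufficient precision in polynomial time, and truncate it. In both parts we then have vectors $u_k,v_k$ of norm $O(\sqrt N)$, for $k\le R$, such that $p-\sum_ku_kv_k^T$ has operator norm $O(\sqrt\delta N)$. In part 2, $R=O(1/\delta)$.

Extend the key in Lemma 5 by the $2R+1$ coordinates

$$\sum_id_i\,y(i)^2,\qquad\langle u_k,y\rangle,\qquad\langle v_k,y\rangle\qquad(k\le R).$$

These are additive over steps. After tabulating $O(R)$ more prefix sums, each can be evaluated on a step in $O(1)$ time. At every node, round each new coordinate $z$ to a signed geometric grid, with error at most $\eta'|z|+\gamma$. Here $\eta'=\delta/(RH)$ and $\gamma=\delta/(RN)$.

The cost coordinate is at most $2U$, so each coordinate takes $(RX)^{O(1)}$ values. The sweep therefore takes time $|K|(RX)^{O(R)}$.

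We next bound the effect of the rounding. Consider a subtree with $t$ levels and $\nu$ nodes. Let $S$ be the sum of the absolute values of the terms of one coordinate in that subtree. By induction on $t$, the error in that coordinate is at most

$$\big((1+\eta')^t-1\big)S+(1+\eta')^t\nu\gamma.$$

At the root this is $O(\delta/R)(S+1)$. For the first new coordinate, $S=O(N\cdot\mathrm{cost})$. For the others, Cauchy–Schwarz gives $S=O(\sqrt{N\cdot\mathrm{cost}})$. A path with at most $B$ buckets has $\mathrm{cost}\ge N/2$ by Lemma 4, so the additive 1 is absorbed.

Let $\hat F$ be the value of $\sum_id_i\,y(i)^2-\sum_k\langle u_k,y\rangle\langle v_k,y\rangle$ computed from the root key. The rounding contributes error $O(\delta N\cdot\mathrm{cost})$. Replacing $p$ contributes $O(\sqrt\delta N\cdot\mathrm{cost})$. Part 1 of Lemma 4 and $\|y\|^2\le\mathrm{cost}$ give $|F(y)-F(e_T)|=O(\sqrt\delta N\cdot\mathrm{cost})$. Thus, for a constant $C$ depending only on $\kappa$,

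$$|\hat F-F(e_T)|\le C\sqrt\delta N\hat z,$$

where $\hat z$ is the cost coordinate of the key.

Among the feasible root entries seen during the sweep, output the one that minimizes $\hat F+C\sqrt\delta N\hat z$. This score is an upper bound on the weighted error of the output. The path that Lemma 4 provides for $T^*$ has $\hat z\le2V(T^*)$. Its score is therefore at most $(1+4C\sqrt\delta)F(e_{T^*})$, which proves the approximation guarantee.

For part 1, the $d_i$ are computed in $O(n)$ time from the factors. Argue as in Theorem 9, with $L$ a sufficiently large power of $X$. For part 2, take $K=[0,n]$ and $R=O(\epsilon^{-2})$, and use $(\ln N)^a\le a!\,N$ for integers $a\ge1$. ∎

## 4 Conclusions

We have shown that the classical range-optimal histogram can be approximated within $1+\epsilon$, with no extra buckets, in time $O(n+B(\epsilon^{-1}\log n)^{O(1)})$. The method extends to workloads whose weights are within a constant factor of one another, with the running times of Theorem 10.

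The results have limitations. Our exact algorithm is still pseudopolynomial, and our guarantees concern unrounded estimates. We have not optimized the exponents of $\epsilon^{-1}\log n$, which are far too large for direct use, and we report no experiments. Reducing those exponents is the natural next step.
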